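# Evolution on coordination strategies: an exact solution and a sharp threshold for collective cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

All-or-None strategies ($AoN_K$) use one bit from each round of a repeated game, namely whether all players acted alike. Their evolutionary success has been inferred from contests with selected rivals and from computations with short memory. We analyse imitation with rare mutations on all $2^{2^K}$ deterministic strategies that respond to the last $K$ of these bits, in infinitely repeated games with implementation errors. When mutations change one entry of a strategy at a time, the stationary distribution is an explicit product, for every memory length, group size, error rate, population size and selection intensity. In the prisoner's dilemma and the linear public goods game, the most abundant strategy is then $AoN_K$ or unconditional defection, provided errors are rare or the dilemma is strong enough. When mutations can lead to any strategy in the space, we prove a sharp threshold in the large-population limit. The population cooperates almost fully if $K$ rounds of mutual cooperation are worth more than the gain from one defection, and it defects unconditionally if they are worth less. This threshold holds for $K\ge3$ and any sufficiently small fixed error rate, in linear public goods games of every group size and in prisoner's dilemmas with $2P<T+S<2R$.

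## Introduction

Repeated interaction allows cooperation to be an equilibrium, but unconditional defection ($ALLD$) is an equilibrium too. A theory of direct reciprocity must therefore say where an evolving population spends its time. Computations often point to one principle, which is to cooperate after unanimity and to defect otherwise. It appears in win-stay lose-shift [1], in simulations with longer memory [2, 3], and in the All-or-None strategy for groups [4]. Hilbe et al. derived $AoN_K$ from behavioural axioms, found when it is an equilibrium, and confirmed its success numerically for memory two [5].

Zhang, Wu and Wang asked what happens with longer memory [6]. They obtained the payoffs of $AoN_K$ for all $K$ and introduced a tolerant variant, the adaptive coordination strategy $ADCO$. In their computations, an intermediate $K$ prevails among fifty $AoN_K$ strategies, and $ADCO$ prevails against memory-1 strategies. These contests leave open whether evolution would build such a rule, and keep it, when every other use of the same information is available.

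Analytical work on long memory has characterised strategies that resist invasion [7, 8], studied adaptive dynamics [9], and derived conditions for weak selection [10]. Simulations show that large populations can reach maximal payoffs with memory one or two [11]. To our knowledge, this work does not determine long-run abundances in a complete space of memory-$K$ rules for general $K$, beyond weak selection.

Here we study the strategies that use the same information as $AoN_K$ and $ADCO$. We call them coordination strategies. A group that shares such a strategy produces the same statistics of unanimous rounds, whichever strategy it is. This property lets us solve the process exactly under point mutations. It also makes the same histories rare for every resident strategy, which lets us find the threshold for cooperation under unrestricted mutations.

## Results

**Model description.** A group of $N\ge2$ players repeats a game with actions C and D infinitely often. Payoffs are long-run averages. Each intended action is reversed independently with probability $\varepsilon\in(0,1/2)$.

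Let $a_i$ and $b_i$ be the expected one-round payoffs for intending C and D when $i$ co-players intend C. We subtract a constant so that $b_0=0$, and write

$$G=a_{N-1},\qquad c_i=b_i-a_i,\qquad d_j=b_j-a_{j-1},\qquad l=c_0,\qquad g=c_{N-1}.$$

Thus $G$ is the value of mutual cooperation and $g$ is the gain from defecting among cooperators. A bar marks the value at $\varepsilon=0$.

Theorem 1 allows arbitrary payoffs. The other results concern the following two games, in which all $c_i$ are positive and all $d_j$ equal one number $d$.

| Game | $\bar G$ | $\bar g$ | $\bar l$ | $\bar d$ |
|---|---|---|---|---|
| Prisoner's dilemma, $N=2$, $T>R>P>S$ | $R-P$ | $T-R$ | $P-S$ | $T-S$ |
| Public goods game, unit contributions multiplied by $r\in(1,N)$ and shared equally | $r-1$ | $1-r/N$ | $1-r/N$ | $1$ |

In both games $G=(1-2\varepsilon)\bar G$ and $d=(1-2\varepsilon)\bar d$. We measure the strength of the dilemma by $\theta=(N-1)d/G>1$.

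A round is *coordinated*, recorded as 0, if all implemented actions agree. Otherwise it is recorded as 1. When $j$ players intend C, coordination has probability

$$q_j=(1-\varepsilon)^j\varepsilon^{N-j}+\varepsilon^j(1-\varepsilon)^{N-j}.$$

We put $q=q_0=q_N$ and $\eta=1-q$.

A *register* is a finite set $H$ of memory states. State $x$ is followed by a state $x0$ after a coordinated round and by a state $x1$ otherwise, and every state can be reached from every other. All players use the same register and start in the same state. A *coordination strategy* is a subset $F\subseteq H$, the states in which the player intends C. We write $\mu$ for the stationary distribution on $H$ when every round is coordinated with probability $q$. A group of $F$ players has cooperation rate $\varepsilon+(1-2\varepsilon)\mu(F)$.

Our main register is $H=\{0,1\}^K$, which lists the last $K$ bits with the newest on the right. We call its strategies *memory-$K$ tables*. With $o=0^K$, we have $ALLD=\varnothing$ and $AoN_K=\{o\}$. A table is *cooperative* if it contains $o$. The states of $ADCO$ form another register.

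Strategies spread by pairwise comparison in a population of size $M\ge N$, with selection intensity $\beta>0$. The *abundance* $X(F)$ is the stationary probability of $F$ in the limit of rare mutations (see Methods).

**Evolutionary dynamics under point mutations.** A point mutation reverses the action in one uniformly chosen state. Let $\mu_j(x)$ be the stationary frequency of $x$ when rounds played in state $x$ are coordinated with probability $q_j$, and all other rounds with probability $q$.

**Theorem 1** [Exact solution]. *Under point mutations, for every register, all payoffs and all $N,\varepsilon,M,\beta$,*

$$X(F)=\frac{\prod_{x\in F}e^{\lambda_x}}{\prod_{x\in H}(1+e^{\lambda_x})},\qquad 
\lambda_x=\frac{\beta}{N}\Big[(M-N)\,G\,\mu(x)-M\sum_{j=1}^{N-1}d_j\,\mu_j(x)\Big].\tag{1}$$

The fixation probability of a mutation depends on the whole resident strategy. Nevertheless, the entries of the strategy are independent in the long run. For tables, the signs of the $\lambda_x$ can be determined. Define

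$$\Gamma_K=\frac{\theta}{N-1}\sum_{j=1}^{N-1}\Big[1+(q-q_j)\frac{1-q^K}{1-q}\Big]^{-1}.\tag{2}$$

**Theorem 2** [Emergence of All-or-None]. *Consider memory-$K$ tables under point mutations in either game, and assume $\theta>2-q^{K-1}$.*

*(a) The unique most abundant table is $AoN_K$ if $\Gamma_K<1-N/M$, and $ALLD$ if $\Gamma_K>1-N/M$.*

*(b) As $M\to\infty$, $X(AoN_K)\to1$ if $\Gamma_K<1$, and $X(ALLD)\to1$ if $\Gamma_K>1$.*

The assumption holds for any fixed game and $K$ once $\varepsilon$ is small. It holds for all $K$ and $\varepsilon$ if $\theta\ge2$. For Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$, we have $\theta=5/2$. At $\varepsilon=0.01$ they give $\Gamma_1\approx1.28$ and $\Gamma_2\approx0.86$.

Since $\Gamma_K$ decreases with $K$, a large population in this example adopts $AoN_K$ for every $K\ge2$. It uses all its memory for retaliation, although its cooperation rate $\varepsilon+(1-2\varepsilon)q^K$ falls to $\varepsilon$ as $K$ grows. The intermediate optimum found in [6] therefore does not persist when table entries mutate one at a time.

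**Group size and tolerance.** Under point mutations, larger groups need longer memory, which makes errors more costly. The resulting limit on group size is about $\sqrt{(r-1)/\varepsilon}$.

**Corollary 1.** *In the public goods game under point mutations, take the population's cooperation rate as $M\to\infty$, and then its supremum over the table length $K$. If $r$ is fixed, $\varepsilon\to0$ and $N^2\varepsilon/(r-1)\to\xi\in(0,\infty)$, this supremum tends to $\max\{0,1-\xi\}$.*

Theorem 1 also applies to $ADCO$. After $K$ consecutive coordinated rounds, this strategy passes from its initial state $A_0$ to a state $A_K$ and starts to cooperate. An uncoordinated round at $A_K$ leads back to $A_0$. A coordinated round leads to further cooperative states, from which $A_K$ is re-entered directly when an uncoordinated round is pardoned.

**Corollary 2.** *In either game, let point mutations act on the register of $ADCO$, with any tolerance parameter and with $q^K\ge1/2$. As $M\to\infty$, the total abundance of the strategies that cooperate in state $A_K$, including $ADCO$, tends to zero.*

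**Evolutionary dynamics under unrestricted mutations.** We now allow every table to mutate into every other, with arbitrary positive probabilities that do not depend on $M$. This includes uniform mutation, the rule used in [5, 6].

**Theorem 3** [Sharp threshold]. *Fix $K\ge3$ and either a public goods game of any group size or a prisoner's dilemma with $2P<T+S<2R$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and $\beta>0$, the following holds on memory-$K$ tables under unrestricted mutations as $M\to\infty$.*

*(a) If $K\bar G<\bar g$, the abundance of $ALLD$ tends to 1.*

*(b) If $K\bar G>\bar g$, the total abundance of the cooperative tables tends to 1. The lower limit of the cooperation rate is then at least $1-(NK+1)\varepsilon$.*

The boundary $K\bar G=\bar g$ is the one at which $AoN_K$ becomes an equilibrium [5]. In this space, cooperation is thus selected as soon as that equilibrium condition holds strictly, although $ALLD$ resists every single mutant. In the donation game the critical benefit-to-cost ratio is $1+1/K$. In the public goods game with $r\ge4/3$, three rounds of memory suffice at every group size, with $\varepsilon_0$ depending on $N$.

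The population reaches cooperation along the path

$$ALLD\to\{01^{K-1}\}\to\{0^21^{K-2}\}\to\cdots\to\{0^{K-1}1\}\to\{0^K\}=AoN_K.\tag{3}$$

The first mutant cooperates only after $K-1$ consecutive uncoordinated rounds, so selection against it is very weak. Each later mutant cooperates one round earlier than the resident. This creates the history at which the resident cooperates, and the mutant then defects. None of these later steps faces a selective barrier.

In a cooperative population, the same manoeuvre also postpones the return to mutual cooperation. We show that this makes every exit from a small neighbourhood of $AoN_K$ harder than the entry (3).

## Discussion

The two mutation schemes have different thresholds. As $\varepsilon\to0$, we have $\Gamma_K\to\theta/(K+1)$. In the public goods game with $K\ge3$, rare errors and a large population, the conditions for cooperation are therefore

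$$K>\frac{N-r}{r-1}\quad\text{(point mutations)},\qquad K>\frac{N-r}{N(r-1)}\quad\text{(unrestricted mutations)}.$$

They differ by exactly the group size. The proof of Theorem 3(b) needs positive mutation probabilities only for changes of one or two entries. Allowing two entries to change together, at any fixed positive rate, is enough to gain this factor.

The results have several limits. Coordination strategies are deterministic and cannot tell unanimous cooperation from unanimous defection, so Tit-for-Tat and Grim are excluded. We make no claim about the space of all memory-$K$ strategies. The rare-mutation limit is taken before the large-population limit. The decisive barriers in Theorem 3(b) have order $\eta^{K-1}$, so the populations required can be very large. That theorem also does not say how abundance is divided among the cooperative tables.

## Methods

**Population dynamics.** An individual's payoff is its average over all groups formed with $N-1$ other members of the population. A randomly chosen learner with payoff $\pi$ copies a randomly chosen model with payoff $\tilde\pi$ with probability $[1+e^{-\beta(\tilde\pi-\pi)}]^{-1}$. Let $\pi_F(n)$ and $\pi_{F'}(n)$ be the payoffs of a resident $F$ and a mutant $F'$ when there are $n$ mutants. One mutant fixes with probability

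$$\rho(F,F')=\Big[\sum_{m=0}^{M-1}\exp\Big(\beta\sum_{n=1}^{m}\big(\pi_F(n)-\pi_{F'}(n)\big)\Big)\Big]^{-1}.\tag{4}$$

**Rare mutations.** For $F\ne F'$, let $Q(F,F')$ be $\rho(F,F')$ times the probability that a mutation of $F$ produces $F'$. The abundance $X$ is the stationary distribution of the irreducible chain with these transition probabilities. It is the limit of the stationary distribution of the full process as the mutation rate vanishes [12]. The population's cooperation rate is $\sum_FX(F)[\varepsilon+(1-2\varepsilon)\mu(F)]$.

**Earlier techniques.** Detailed balance is a standard tool when fitness does not depend on frequencies [13, 14]. The sum of payoff differences used for Theorem 1 is known for multiplayer games [15, 16]. Proposition 1 is a case of the perturbation formula for Markov chains [17], and Proposition 2 uses the self-overlaps of a word [18]. Proposition 3 is a standard large-population estimate [19]. The comparison of entry and exit barriers follows Ellison [20], and path (3) is related to indirect invasion [21]. The forms of these tools that we need are proved in the Supplementary material.

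# Supplementary material

Section 1 computes payoffs, and Section 2 treats point mutations. Sections 3–6 prove Theorem 3.

## 1 Payoffs of coordination strategies

For $1\le j\le N-1$ we have $q_j=q_{N-j}$ and

$$q-q_j=\big[(1-\varepsilon)^j-\varepsilon^j\big]\big[(1-\varepsilon)^{N-j}-\varepsilon^{N-j}\big]\in(0,1).$$

Also $q_j\le\eta$, because $q_j$ is the total probability of two non-constant error patterns and $\eta$ is that of all such patterns.

Fix a resident $F$ and a mutant $F'\neq F$. Put $Z^+=F'\setminus F$, $Z^-=F\setminus F'$ and $Z=Z^+\cup Z^-$. In a group with $j$ mutants, $1\le j\le N-1$, a round is coordinated with probability $q_j$ in the states of $Z$ and with probability $q$ elsewhere. Let $\nu_j$ be the stationary distribution of this irreducible chain. It depends on the two strategies only through $Z$. Put $w_j=\nu_j(Z)$ and $w=\max_jw_j$.

The payoffs of a mutant and of a resident in this group are, respectively,

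$$\begin{aligned}u_j&=G\nu_j(F\cap F')+a_{j-1}\nu_j(Z^+)+b_{N-j}\nu_j(Z^-),\\
v_j&=G\nu_j(F\cap F')+b_j\nu_j(Z^+)+a_{N-j-1}\nu_j(Z^-).\end{aligned}\tag{S1}$$

In homogeneous groups they are $u_N=G\mu(F')$ and $v_0=G\mu(F)$.

Let $\Pi$ be the transition matrix that sends $x$ to $x0$ with probability $q$ and to $x1$ with probability $\eta$. For tables, put $V_Y(x)=\sum_{t=0}^{K-1}\Pi^t(x,Y)$. We identify a history with the set containing only that history.

**Proposition 1** [History frequencies]. *For memory-$K$ tables and every $Y\subseteq H$,*

$$\nu_j(Y)-\mu(Y)=(q-q_j)\sum_{x\in Z}\nu_j(x)\big[V_Y(x1)-V_Y(x0)\big].\tag{S2}$$

*In particular,*

$$|\nu_j(Y)-\mu(Y)|\le Kw_j,\qquad \mu(Z)\le(K+1)w_j.\tag{S3}$$

*Proof.* Stationarity gives $\nu_j-\nu_j\Pi=(q-q_j)\sum_{x\in Z}\nu_j(x)(\mathbf 1_{x1}-\mathbf 1_{x0})$. Multiply on the right by $\sum_{t<K}\Pi^t$. All bits are replaced within $K$ rounds, so $\nu_j\Pi^K=\mu$, and (S2) follows. The bounds (S3) follow from $0\le V_Y\le K$. ∎

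## 2 Point mutations

**Proof of Theorem 1.** Suppose that $n$ of the other $M-1$ individuals are mutants. A player then has $i$ mutant co-players with probability $\binom ni\binom{M-1-n}{N-1-i}/\binom{M-1}{N-1}$. For each $i$, these probabilities sum over $n=0,\dots,M-1$ to $\binom MN/\binom{M-1}{N-1}=M/N$.

In mixed populations, the term $n=M-1$ is missing for a mutant and the term $n=0$ is missing for a resident. Hence, by (4),

$$\begin{aligned}\frac1\beta\log\frac{\rho(F,F')}{\rho(F',F)}&=\sum_{n=1}^{M-1}\big(\pi_{F'}(n)-\pi_F(n)\big)\\&=\frac{M-N}{N}(u_N-v_0)-\frac MN\sum_{j=1}^{N-1}(v_j-u_j).\end{aligned}$$

Take $F'=F\cup\{x\}$ with $x\notin F$. Then $u_N-v_0=G\mu(x)$, and (S1) gives $v_j-u_j=d_j\mu_j(x)$. The ratio of fixation probabilities is therefore $e^{\lambda_x}$, whatever the other entries of $F$ are. Point mutations are symmetric, so (1) satisfies detailed balance. ∎

**Proposition 2** [Effect of disagreement at one history]. *For memory-$K$ tables,*

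$$\frac{\mu(o)}{\mu_j(o)}=1+(q-q_j)\frac{1-q^K}{1-q},\qquad \frac{\mu(x)}{\mu_j(x)}\le2-q^{K-1}\quad(x\ne o).$$

*Proof.* Taking $Y=Z=\{x\}$ in (S2) gives

$$\mu(x)/\mu_j(x)=1+(q-q_j)\big[V_x(x0)-V_x(x1)\big].$$

For $x=o$, we have $V_o(o0)=\sum_{t<K}q^t$ and $V_o(o1)=0$.

Let $x\ne o$, and let $t_1<t_2<\cdots$ be the values $t<K$ with $\Pi^t(x0,x)>0$. For each of them, $x$ has period $t_i+1$ and ends in a word $0s_i$, where $s_i$ has length $t_i$. The word $s_i$ contains a 1, since otherwise periodicity would force $x=o$. It also contains the $i-1$ zeros at which the shorter suffixes $0s_1,\dots,0s_{i-1}$ begin.

Now $\Pi^{t_i}(x0,x)$ is the probability of the word $s_i$, so it is at most $\eta q^{i-1}$. Since $t_1\ge1$, there are at most $K-1$ such terms. Thus $V_x(x0)\le1-q^{K-1}$. ∎

**Proof of Theorem 2.** By Proposition 2,

$$\lambda_o=\frac{\beta Gq^K}{N}(M-N-M\Gamma_K),\qquad
\lambda_x\le\frac{\beta G\mu(x)}N\Big(M-N-\frac{M\theta}{2-q^{K-1}}\Big)\quad(x\ne o).$$

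Under the assumption on $\theta$, every $\lambda_x$ with $x\neq o$ is negative and tends to $-\infty$ with $M$. Both claims now follow from (1). ∎

**Proof of Corollary 1.** In this limit $\theta\to\infty$, so Theorem 2 applies to every $K$. Moreover $\eta\sim N\varepsilon\to0$ and $\theta\eta\to\xi$. Since $1-2\eta\le q-q_j\le1$,

$$\Gamma_K=\frac{\xi+o(1)}{\eta+1-q^K}$$

uniformly in $K$. The boundary between selection of $ALLD$ and of $AoN_K$ therefore lies at $q^K=1-\xi+o(1)$, with $AoN_K$ selected for smaller $q^K$. If $\Gamma_K=1$, the limit is a mixture of these two tables. As $K$ increases, $q^K$ decreases from $q$ to 0 in steps of at most $\eta$. The cooperation rates of the two tables are $\varepsilon$ and $q^K+O(\varepsilon)$, which gives the claim. ∎

**Proof of Corollary 2.** After an uncoordinated round at $A_K$, a return to $A_K$ requires $K$ consecutive coordinated rounds. The mean waiting time is $(q^{-K}-1)/\eta\le1/\eta$. After a coordinated round at $A_K$, a return requires at least one uncoordinated round, so the mean waiting time is at least $1/\eta$.

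Replacing $q$ by $q_j<q$ at $A_K$ therefore cannot increase the mean return time. Hence $\mu_j(A_K)\ge\mu(A_K)$, and $\lambda_{A_K}\le\beta MG\mu(A_K)(1-\theta)/N\to-\infty$. ∎

## 3 Invasion barriers in large populations

From now on, the game and $K\ge3$ are fixed as in Theorem 3, and $\varepsilon$ is sufficiently small. Unless stated otherwise, the constants in $O(\cdot)$ and the positive constants $\gamma,\delta,\Lambda$ depend only on the game and $K$. The value of $\gamma$ may change between occurrences. Put

$$\sigma=\eta^{K-1},\qquad\kappa=\frac1N\sum_{i=0}^{N-1}c_i,\qquad\text{so that}\quad(N-1)d=N\kappa+G.$$

Let $p_j=p_j(s)$ be the probability of at least $j$ successes in $N$ independent trials with success probability $s$. Define

$$\Phi(s)=\frac1N\sum_{j=1}^Np_j(s)(v_{j-1}-u_j),\qquad W(F,F')=\max_{0\le s\le1}\Phi(s)\ge0.\tag{S4}$$

We call $W(F,F')$ the *barrier* against the mutant $F'$.

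**Proposition 3** [Fixation]. *For fixed $\varepsilon$ and $\beta$, $\log\rho(F,F')=-\beta MW(F,F')+O(\log M)$. Here the implied constant may also depend on $\varepsilon$ and $\beta$.*

*Proof.* Differentiation gives

$$\Phi'(s)=\sum_{i=0}^{N-1}\binom{N-1}{i}s^i(1-s)^{N-1-i}(v_i-u_{i+1}).\tag{S5}$$

Sampling with and without replacement differ by $O(1/M)$, so $\pi_F(n)-\pi_{F'}(n)=\Phi'(n/M)+O(1/M)$. The inner sum in (4) is therefore $M\Phi(m/M)+O(1)$. The outer sum lies between its largest term and $M$ times that term. ∎

By (S5), exchanging resident and mutant replaces $\Phi(s)$ by $\Phi(1-s)-\Phi(1)$.

### Lower bounds on barriers

For $1\le j\le N-1$, put $L_j=v_0-u_j$. By (S1) and (S3), both $L_j$ and $v_j-v_0$ are $O(w_j)$, and $v_0-u_N=O(w_1)$. Also $p_{j+1}\le Nsp_j$, since after the $j$th success the chance of another is at most $Ns$. Hence

$$N\Phi(s)=\sum_{j=1}^{N-1}\big[p_jL_j+p_{j+1}(v_j-v_0)\big]+p_N(v_0-u_N)\ge\sum_{j=1}^{N-1}p_j\big[L_j-O(sw_j)\big].$$

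The terms with $j\ge2$ on the right total $O(sp_1w)$. Choosing a small constant $s>0$ gives the first two rules below. The third follows from (S1) at $s=1$.

- **(B1)** If $L_j\ge\gamma w_j-O(\sigma)$ for all $j$, then $W\ge\gamma w-O(\sigma)$.
- **(B2)** If $L_1\ge\gamma w$, then $W\ge\gamma w$.
- **(B3)** If $Z^-=\varnothing$, then $NW\ge d\sum_jw_j-G\mu(Z)$.

### Mutants that cooperate less

Suppose $F'\subset F$. Substituting (S1) into (S4) gives

$$N\Phi=p_1G\mu(Z)-\sum_{j=1}^{N-1}\Big[(p_j-p_{j+1})G\big(\nu_j(F')-\mu(F')\big)+m_jw_j\Big],\tag{S6}$$

where $m_j=p_jb_{N-j}-p_{j+1}a_{N-j-1}$. In both games $\bar b_i>0$ for $i\ge1$. Therefore

$$\begin{aligned}m_j&=(p_j-p_{j+1})b_{N-j}+p_{j+1}d\ge\gamma p_j,\\ \sum_{j=1}^{N-1}m_j&=p_1G+\sum_{j=1}^Np_jc_{N-j}\ge p_1(G+g).\end{aligned}\tag{S7}$$

**Proof of Theorem 3(a).** For small $\varepsilon$ we have $KG<g$. Take any $F\ne\varnothing$ and $F'=\varnothing$. By (S3), (S6) and (S7),

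$$N\Phi\le p_1\mu(F)\Big[G-\frac{G+g}{K+1}\Big]\le0.$$

So $W(F,\varnothing)=0$. For the resident $\varnothing$ and any mutant, $\Phi'(0)=lw_1>0$, so the barrier is positive. Balance of probability flow at $\varnothing$ gives

$$X(F)Q(F,\varnothing)\le\sum_{F'\neq\varnothing}Q(\varnothing,F').$$

By Proposition 3, $X(F)$ is exponentially small in $M$. ∎

### Rare errors

Let $\bar V_Y(x)$ be the number of $t\in\{0,\dots,K-1\}$ with $x0^t\in Y$, and put $\Delta_Y(x)=\bar V_Y(x1)-\bar V_Y(x0)$. Proposition 1 yields

$$\nu_j(Y)=\mu(Y)+\sum_{x\in Z}\nu_j(x)\Delta_Y(x)+O(\varepsilon w_j).\tag{S8}$$

Let $z(x)$ be the number of trailing zeros of $x$, and put $k(x)=\min\{z(x)+1,K\}$. Let $E$ be the set of histories with exactly one zero,

$$e_i=1^{K-1-i}\,0\,1^i,\qquad 0\le i\le K-1.$$

Each has $\mu(e_i)=q\sigma$. Also $k(e_0)=2$, and $k(e_i)=1$ for $i\ge1$. We use three facts.

- **(H1)** $\Delta_o(x)=-k(x)$.
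- **(H2)** If $y$ ends in 1, then $\Delta_y(x)$ is 1 when $x1=y$ and 0 otherwise.
- **(H3)** For $e\in E$, the function $\Delta_e$ takes values in $\{0,1\}$ and vanishes at $o$ and at $e$. Within $E\cup\{1^K\}$ it equals 1 at exactly one history, which lies in $E$ and is denoted $e^-$.

The first two are immediate from the definition. For $e_i$ with $i\ge1$, (H3) follows from (H2), with $e_i^-=e_{i-1}$. For $e_0$, the number $\bar V_{e_0}(x1)$ indicates that $x$ ends in $1^{K-2}$, and $\bar V_{e_0}(x0)$ indicates that $x$ ends in $1^{K-1}$. Thus $\Delta_{e_0}(x)$ indicates that $x$ ends in $01^{K-2}$, and $e_0^-=e_{K-2}$. The vanishing statements use $K\ge3$.

## 4 From defection to $AoN_K$

Write $U=\{o\}$ for $AoN_K$.

**Proposition 4** [Entry]. *From every non-cooperative table there is a path to $U$, through non-cooperative tables, whose barriers sum to $(\kappa+O(\varepsilon))\sigma$. Each step changes at most two entries.*

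*Proof.* **Step 1: reaching $ALLD$.** Let $F\ne\varnothing$ with $o\notin F$. Choose $x\in F$ with the largest $z(x)$, and put $F'=F\setminus\{x\}$. No history $x0^t$ with $t\ge1$ lies in $F$, so $\Delta_Y(x)\ge0$ for every $Y\subseteq F$. By (S8),

$$\nu_j(F')\ge\mu(F')-O(\varepsilon w_j),\qquad w_j\ge(1-O(\varepsilon))\mu(x).$$

Since $m_j\ge\gamma p_j$, the $j$th bracket in (S6) is at least $(1-O(\varepsilon))m_j\mu(x)$. By (S7),

$$N\Phi\le p_1\mu(x)\big[G-(1-O(\varepsilon))(G+g)\big]\le0.$$

So $W(F,F')=0$. Repeating this step leads to $\varnothing$.

**Step 2: the first cooperative entry.** Put $y_i=0^{K-i}1^i$, so that $y_0=o$ and $y_{K-1}=e_{K-1}$. Take $F=\varnothing$ and $F'=\{y_{K-1}\}$. By (H3) and (S8), $w_j=(1+O(\varepsilon))\sigma$. Then $v_{j-1}-u_j=(c_{j-1}+O(\varepsilon))\sigma$ for $1\le j\le N$. The barrier is $\Phi(1)=(\kappa+O(\varepsilon))\sigma$.

**Step 3: moving the entry.** Take $F=\{y_i\}$ and $F'=\{y_{i-1}\}$ with $1\le i\le K-1$. Put $\tau=\mu(y_{i-1})$, so that $\mu(y_i)=O(\varepsilon\tau)$. By (H2) and (S8),

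$$\nu_j(y_i)=\mu(y_i)+\nu_j(y_{i-1})+O(\varepsilon w_j).$$

For $i\ge2$, (H2) also gives $\nu_j(y_{i-1})=\tau+O(\varepsilon w_j)$. For $i=1$, (H1) gives instead $\nu_j(o)=\tau-K\nu_j(o)-\nu_j(y_1)+O(\varepsilon w_j)$. Hence both histories in $Z$ have frequency $(\omega+O(\varepsilon))\tau$, where $\omega=1$ for $i\ge2$ and $\omega=1/(K+2)$ for $i=1$.

For $1\le j\le N-1$, the sums $\bar a_{j-1}+\bar b_{N-j}$ and $\bar b_j+\bar a_{N-j-1}$ all equal one number $\Theta>0$. It is $T+S-2P$ in the prisoner's dilemma and $r-1$ in the public goods game. Up to errors $O(\varepsilon\tau)$, we thus have $v_0=0$, $u_N=G\tau$, and $u_j=v_j=\omega\Theta\tau$ in all mixed groups. Consequently

$$N\Phi=-\tau\big[(p_1-p_N)\,\omega\Theta+p_NG+O(\varepsilon p_1)\big]\le0.$$

All these steps have zero barrier, and the last one ends at $U$. ∎

## 5 Leaving $AoN_K$

Assume now that $K\bar G>\bar g$. For $e\in E$ put $U_e=\{o,e\}$, and define the neighbourhood

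$$\mathcal B=\{U\}\cup\{U_e:\ e\in E,\ k(e)\bar G\le\bar g\}.$$

**Proposition 5** [Exit]. *There is $\delta>0$ such that the following hold for all small $\varepsilon$.*

*(i) $W(U,F')\ge(\kappa-O(\varepsilon))\sigma$ for every $F'\ne U$, and $W(U,F')\ge(\kappa+\delta)\sigma$ for every $F'\notin\mathcal B$.*

*(ii) If $U_e\in\mathcal B$, then $W(U_e,U)=O(\varepsilon\sigma)$, and $W(U_e,F')\ge\delta\sigma$ for every $F'\notin\mathcal B$.*

*Proof.* **Step 1: the losses of mutants.** Put $l_j=-a_{j-1}$ and $g_j=b_{N-j}-G$, so that $l_1=l$ and $g_1=g$. By (S1),

$$L_j=G\big(\mu(F)-\nu_j(F)\big)+l_j\nu_j(Z^+)-g_j\nu_j(Z^-).$$

For $1\le j\le N-1$ we have

$$KG-g_j\ge\gamma,\qquad G+l_j\ge\gamma,\qquad G+l_j-g_j\ge\gamma.\tag{S9}$$

In the prisoner's dilemma only $j=1$ occurs, and $\bar G+\bar l-\bar g=2R-T-S>0$. In the public goods game, $\bar l_j=\bar g_j=1-rj/N\le\bar g$ and $\bar G+\bar l_j=r(1-j/N)>0$.

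Define $\alpha_j(o)=KG-g_j$, and $\alpha_j(x)=k(x)G+l_j$ for $x\ne o$. We apply (S8) and (H1) in three cases.

If $F=U$, then

$$L_j=\sum_{x\in Z}\nu_j(x)\alpha_j(x)+O(\varepsilon w_j).\tag{S10}$$

If $F=U_e$ and $e\notin Z$, then

$$L_j=\sum_{x\in Z}\nu_j(x)\big[\alpha_j(x)-G\Delta_e(x)\big]+O(\varepsilon w_j).\tag{S11}$$

If $F=U_e$ and $e\in Z$, the term $x=e$ in (S11) is replaced by $\nu_j(e)(k(e)G-g_j)$, which is at least $\nu_j(e)(G-g_j)$. By (S8) and (H3),

$$\nu_j(e)=\mu(e)+\sum_{x\in Z\setminus\{e\}}\nu_j(x)\Delta_e(x)+O(\varepsilon w_j).\tag{S12}$$

Substituting this gives

$$L_j\ge(G-g_j)\mu(e)+\sum_{x\in Z\setminus\{e\}}\nu_j(x)\big[\alpha_j(x)-g_j\Delta_e(x)\big]-O(\varepsilon w_j).\tag{S13}$$

By (S9) and (H3), all coefficients of $\nu_j(x)$ in (S10) and (S13) are at least $\gamma$. The same holds in (S11) for $j=1$, where they are at least $\min\{KG-g,\,l\}$.

**Step 2: frequent disagreement.** We claim that $W\ge\gamma w-O(\sigma)$ in all three cases.

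For $F=U$, this follows from (S10) and (B1).

For $F=U_e$ and $e\in Z$, equation (S12) gives $(1-O(\varepsilon))w_j\le\sigma+2\nu_j(Z\setminus\{e\})$. Then (S13) gives $L_j\ge\gamma w_j-O(\sigma)$, and (B1) applies.

For $F=U_e$ and $e\notin Z$, we have $L_1\ge\gamma w_1$. Put $\zeta=\min\{1/2,\,d/(2G)\}$. If $\mu(Z)\ge\zeta w$, then $w_1\ge\zeta w/(K+1)$ by (S3), and (B2) applies. Otherwise $\mu(Z)<1/2<\mu(o)$, so $o\notin Z$ and $Z^-=\varnothing$. Then (B3) gives $NW\ge dw/2$. This proves the claim.

We can therefore choose $\Lambda$ so that $w>\Lambda\sigma$ implies $W\ge(\kappa+1)\sigma$. It remains to treat mutants with $w\le\Lambda\sigma$.

**Step 3: rare disagreement.** Now $\mu(Z)=O(\sigma)$ by (S3). A history with at least two zeros has probability at least $\gamma\sigma/\eta$ under $\mu$. Thus $Z\subseteq E\cup\{1^K\}$. Moreover,

$$\nu_j(x)\ge(1-O(\varepsilon))\sigma\qquad\text{for all }x\in E\cup Z.\tag{S14}$$

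For $x\in E$, this follows from (S8) and $\Delta_x\ge0$. If $1^K\in Z$, stationarity at $1^K$ gives $q_j\nu_j(1^K)\ge\eta\,\nu_j(e_{K-1})$, and $q_j\le\eta$ gives the bound.

**Step 4: the resident $U$.** Here $Z^-=\varnothing$. By (B3), (S14) and $(N-1)d=N\kappa+G$,

$$W\ge\Big[\kappa|Z|+\frac GN\mathbf 1\{1^K\in Z\}-O(\varepsilon)\Big]\sigma.$$

This proves the first bound in (i). It also proves the second unless $Z=\{e\}$ with $e\in E$.

For every such $Z$, equation (S8) gives $w_j=\sigma+O(\varepsilon\sigma)$ and $\nu_j(o)=\mu(o)-k(e)\sigma+O(\varepsilon\sigma)$. Hence $\Phi=\sigma\psi+O(\varepsilon\sigma)$ uniformly in $s$, where

$$\psi(s)=\frac1N\Big[\sum_{j=1}^Np_j\bar c_{j-1}+k(e)\bar G\,(p_1-p_N)\Big],\qquad\psi(1)=\bar\kappa.$$

Write $\psi'$ in the basis used in (S5). Its last coefficient is $\psi'(1)=\bar g-k(e)\bar G$, and all the others are positive.

If $U_e\notin\mathcal B$, then $\psi'(1)<0$, so $\max\psi>\bar\kappa$. This completes (i). If $U_e\in\mathcal B$, then $\psi$ is nondecreasing. The reverse barrier $\max_s[\Phi(1-s)-\Phi(1)]$ is then $O(\varepsilon\sigma)$, which is the first claim in (ii).

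**Step 5: a resident $U_e\in\mathcal B$.** Let $F'\notin\mathcal B$, so that $Z\neq\{e\}$. By (S14), $\sigma/2\le w\le\Lambda\sigma$. In view of (B2), it suffices to prove $L_1\ge\gamma\sigma$. There are three possibilities.

- If $e\notin Z$, the bound follows from (S11) and (S14).
- Suppose $Z$ contains $e$ and some $x\notin\{e,e^-\}$. Then $\Delta_e(x)=0$, and (S13) gives $L_1\ge[(G-g)+(G+l)-O(\varepsilon)]\sigma$. This is at least $\gamma\sigma$ by (S9).
- Suppose $Z=\{e,e^-\}$. Then $F'=U_{e^-}\notin\mathcal B$, so $k(e^-)\bar G>\bar g\ge k(e)\bar G$. This forces $k(e^-)=2$ and $2\bar G>\bar g$. Now (S13) gives $L_1\ge[(2G-g)+(G+l-g)-O(\varepsilon)]\sigma\ge\gamma\sigma$.

This proves (ii). ∎

## 6 Long-run abundance

**Proof of Theorem 3(b).** Fix a small $\varepsilon$ and put $\Omega=\beta M\sigma$. We write $\lesssim$ for an inequality that holds up to a factor polynomial in $M$. By Proposition 3, $Q(F,F')$ equals $e^{-\beta MW(F,F')}$ up to such factors.

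Let $U_e\in\mathcal B$. Balance of probability flow at $U$ gives

$$X(U_e)Q(U_e,U)\le X(U)\sum_{F'\ne U}Q(U,F').$$

By Proposition 5, it follows that $X(U_e)\lesssim e^{-\Omega(\kappa-O(\varepsilon))}$. The same proposition then bounds the stationary flow out of $\mathcal B$:

$$J=\sum_{F\in\mathcal B,\ F'\notin\mathcal B}X(F)Q(F,F')\lesssim e^{-\Omega(\kappa+\delta-O(\varepsilon))}.\tag{S15}$$

By stationarity, $J$ is also the flow into $\mathcal B$.

Let $F$ be non-cooperative, and let $F=F_0,F_1,\dots,F_n=U$ be the path from Proposition 4. Stationarity gives $X(F_{i+1})\ge X(F_i)Q(F_i,F_{i+1})$. The last step enters $\mathcal B$ from outside, so

$$J\ge X(F)\prod_{i=0}^{n-1}Q(F_i,F_{i+1})\gtrsim X(F)\,e^{-\Omega(\kappa+O(\varepsilon))}.\tag{S16}$$

Together, (S15) and (S16) give $X(F)\lesssim e^{-\Omega(\delta-O(\varepsilon))}$. Choose $\varepsilon_0$ so small that all earlier estimates hold and this last error term is below $\delta/2$. Every non-cooperative table then has abundance exponentially small in $M$, and there are finitely many tables.

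Finally, every cooperative table has cooperation rate at least $\varepsilon+(1-2\varepsilon)q^K\ge1-(NK+1)\varepsilon$. ∎
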